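# An Elementary Proof of the Convex Formulation of Distributionally Robust Markovian Traffic Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the distributionally robust Markovian traffic model, users choose one link at a time, and only the marginal distributions of the link utilities are specified. The main theorem of Ahipaşaoğlu, Arıkan and Natarajan identifies the equilibrium flow with the unique optimal solution of a convex program. We give a short, self-contained proof that uses no multiplier rule, duality theorem, fixed point theorem or matrix inversion. At fixed link costs the objective is subadditive, so the expected costs can be constructed like shortest path distances. We keep the original assumptions on the marginals (finite means, positive densities on intervals unbounded above) and require only that link costs be continuous and nondecreasing. We also give a necessary and sufficient condition for an equilibrium to exist. It holds whenever all link cost functions are unbounded, but it does not follow from the original assumptions alone.

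**Keywords:** Markovian traffic equilibrium, marginal distribution model, convex optimization, subadditivity

## 1 Introduction

A Markovian traffic equilibrium couples three objects: expected costs that solve a nonlinear recursion, flows generated by the resulting link choices, and link costs that depend on those flows. An equivalent convex program replaces this fixed point problem by a single minimization. Ahipaşaoğlu, Arıkan and Natarajan (2019), referred to below as AAN, found such a program for the model in which only the marginals of the error terms are known. Their main theorem (AAN, Proposition 4) states that the equilibrium flow is the unique optimal solution of the program, and that the choice probabilities are the ratios of link flows to node flows.

The hard direction is to recover expected costs from an optimal flow. AAN obtain them as Karush-Kuhn-Tucker (KKT) multipliers. We define them directly: the expected cost at a node is the least cost of sending one unit of flow from that node to the destination. This has the following consequences.

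(a) We obtain an elementary proof of the equivalence in both directions, and of uniqueness. The network part rests on subadditivity and one summation identity. Strict positivity of the optimal flow comes out of the argument, and uniqueness follows from positivity. The result on choice at a single node is proved as well, so nothing is imported from earlier work.

(b) Under the assumptions of AAN on the marginals, the proof covers all continuous nondecreasing link costs. Constant costs are allowed, so the uncongested formulation (AAN, Proposition 2) is a special case.

(c) Under the same assumptions, we determine exactly when an equilibrium exists. If the theorem of AAN is read as also asserting existence, that assertion is false without a further condition, as Section 4.1 shows. It is true if the cost functions are unbounded or the network is acyclic.

## 2 Markovian Choice

### 2.1 Notation

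We use the notation of AAN. The network $G=(N,A)$ is finite and directed, and $D$ is the set of destinations. Users bound for $d$ travel in a subnetwork $G_d=(N_d\cup\{d\},A_d)$ in which no link leaves $d$. The demand from $i\in N_d$ to $d$ is $h_i^d\ge0$, and $i$ is an *origin* if $h_i^d>0$. By the construction of $G_d$, every node of $N_d$ can be reached from an origin and can reach $d$ within $G_d$. The successors and predecessors of $i$ are $N_d^+(i)$ and $N_d^-(i)$, and $\Delta_i^d$ is the set of probability vectors on $N_d^+(i)$.

For a vector $y\ge0$ on $A_d$, let $y_i=(y_{ij})_{j\in N_d^+(i)}$ and $n_i(y)=\sum_j y_{ij}$. We call $y$ a *$b$-flow* if

$$n_i(y)=b_i+\sum_{k\in N_d^-(i)}y_{ki},\qquad\forall i\in N_d.\tag{1}$$

A *unit flow from $i$* has $b_i=1$ and $b_k=0$ for $k\ne i$. A *circulation* has $b=0$.

### 2.2 Literature Review

Akamatsu (1996, 1997) gave the link based entropy formulation of the Markovian logit model, and Oyama et al. (2022) extended it to network generalized extreme value models. Baillon and Cominetti (2008) treated general known distributions through a convex program in the link costs, in which the expected costs enter as implicit functions.

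AAN prove their theorem by matching the KKT conditions of the flow program with the single node optimality conditions of Mishra et al. (2014). Their printed argument (Appendices A.5 and A.7) is brief, but it needs additional work in three places.

- The stationarity equations presuppose a strictly positive optimal flow, since the objective is not differentiable on the boundary.
- The multipliers need not exist. At a node with one outgoing link, the conditions require $F_{ij}^d(\lambda_i^d+t_{ij}+w_j^d)=0$, which is impossible for a normal marginal $F_{ij}^d$.
- Uniqueness is deduced from strict convexity of a perspective function, but a perspective is linear along rays.

None of these questions arises in the proof below.

The closest recent work is by Yao and Zhang (2026), who allow more general choice models and asymmetric costs. They construct the value function with Brouwer's theorem, differentiate it using the fundamental matrix of the Markov chain, and pass to a variational inequality. They assume a strictly negative one-step surplus at every node, which the assumptions of AAN do not imply. Liu et al. (2026) relate equilibria of Markov potential games to KKT points. Fosgerau and Sørensen (2026) use Lagrangian duality for route choice with perturbations that are link separable and strictly convex. The perturbation here has neither property in general.

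Our ingredients have classical sources. Lemma 1 is due to Natarajan et al. (2009) and Mishra et al. (2014), and its tail bound and coupling go back to Lai and Robbins (1978) and Meilijson and Nádas (1979). Using distances as node potentials is the standard way to certify a linear minimum cost flow (Ahuja et al., 1993). Identity (8) is the corresponding reduced cost identity, akin to the performance difference lemma of Kakade and Langford (2002). The treatment of congestion follows Beckmann et al. (1956). Our contribution is to carry the distance argument over to this nonlinear objective, and to let positivity replace strict convexity.

The existence proof is a standard recession argument (Rockafellar, 1970). Its condition is analogous to the requirement that improper policies have infinite cost in stochastic shortest path problems (Bertsekas and Tsitsiklis, 1991). Existence is also the subject of a report by Arıkan and Ahipaşaoğlu (2017) that we have not seen, so we claim no priority for this condition.

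## 3 Markovian Marginal Distribution Model with Fixed Costs

In this section we fix a destination $d$ and a real link cost vector $t$, and omit the superscript $d$. A user perceives the cost of link $(i,j)$ as $t_{ij}-\tilde\epsilon_{ij}$. The assumptions on the error terms are those of AAN.

**A1** Error terms at different nodes are independent.

**A2** At node $i$, only the marginal distribution functions $F_{ij}$ are specified. The set of all joint distributions with these marginals is $\Theta_i$.

**A3** Each $\tilde\epsilon_{ij}$ is integrable and has a positive density on its support, which is the real line or a half-line unbounded above.

Assumption A1 motivates the following recursion and plays no further role.

**Definition 1.** *A real vector $w$ with $w_d=0$ solves the Markovian marginal distribution model (M-MDM) if*

$$w_i=\min_{\theta\in\Theta_i}E_\theta\Big[\min_{j\in N_d^+(i)}\{t_{ij}-\tilde\epsilon_{ij}+w_j\}\Big],\qquad\forall i\in N_d.\tag{2}$$

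*The choice probability $p_{ij}$ is the probability that $j$ is the minimizing alternative under a distribution attaining the outer minimum. A* loading *is an $h$-flow $x$ such that $x_{ij}=n_i(x)p_{ij}$ on $A_d$, where $p$ comes from a solution of (2).*

Define the tail integrals

$$U_{ij}(s)=\int_{1-s}^1F_{ij}^{-1}(\omega)\,d\omega,\qquad 0\le s\le1.\tag{3}$$

By A3, $U_{ij}$ is finite and continuous. Its derivative $F_{ij}^{-1}(1-s)$ is strictly decreasing on $(0,1)$ and tends to $+\infty$ as $s\downarrow0$. In particular, $U_{ij}$ is strictly concave. For any real vector $w$ with $w_d=0$, put

$$R_i^w(q)=\sum_{j\in N_d^+(i)}\big((t_{ij}+w_j)q_j-U_{ij}(q_j)\big),\qquad q\in\Delta_i.\tag{4}$$

**Lemma 1.** *Under A2 and A3, $R_i^w$ has a unique minimizer $p_i$ on $\Delta_i$, and all its entries are positive. The outer minimum in (2) is attained and equals $R_i^w(p_i)$. Under every distribution attaining it, the vector of choice probabilities is $p_i$, however ties are broken.*

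All proofs are in Appendix A. By Lemma 1, the recursion and the choice probabilities take the form

$$w_i=\min_{q\in\Delta_i}R_i^w(q)=R_i^w(p_i),\qquad\forall i\in N_d.\tag{5}$$

This system has at most one solution (Appendix A.2). When it has one, we write $p(t)$ for the choice probabilities.

Define the cost of any vector $y\ge0$ on $A_d$ by

$$C_t(y)=\sum_{(i,j)\in A_d}\Big(t_{ij}y_{ij}-n_i(y)\,U_{ij}\big(y_{ij}/n_i(y)\big)\Big).\tag{6}$$

Here and below, terms with $n_i(y)=0$ are zero. Since each $U_{ij}$ is bounded, $C_t$ is continuous. We need two further properties.

First, $C_t$ is *sublinear*, and hence convex:

$$C_t(sy)=sC_t(y)\quad(s\ge0),\qquad C_t(y+z)\le C_t(y)+C_t(z).\tag{7}$$

The inequality holds term by term, because a concave function $U$ satisfies $nU(a/n)+mU(b/m)\le(n+m)\,U\big((a+b)/(n+m)\big)$.

Second, for every $h$-flow $y$ and every real $w$ with $w_d=0$,

$$C_t(y)-\sum_{i\in N_d}h_iw_i=\sum_{i\in N_d}n_i(y)\Big[R_i^w\big(y_i/n_i(y)\big)-w_i\Big].\tag{8}$$

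Indeed, the right side equals $C_t(y)+\sum_{(i,j)}y_{ij}w_j-\sum_in_i(y)w_i$, and by (1) the flow into $j\in N_d$ is $n_j(y)-h_j$.

**Proposition 1.** *Under A1–A3, an $h$-flow is a loading if and only if it minimizes $C_t$ over all $h$-flows. There is at most one such flow, and it is positive on every link of $A_d$.*

## 4 Markovian Traffic Equilibrium with Congestion

We now restore the destination index and let link costs depend on total flows. For $x=(x^d)_{d\in D}$, let $f_{ij}(x)=\sum_{d:(i,j)\in A_d}x_{ij}^d$.

**Definition 2.** *A vector $x\ge0$ is an equilibrium if, at the costs $t_{ij}=\tau_{ij}(f_{ij}(x))$, system (2) has a solution for every $d\in D$ and*

$$x_{ij}^d=\Big(h_i^d+\sum_{k\in N_d^-(i)}x_{ki}^d\Big)p_{ij}^d(t),\qquad\forall(i,j)\in A_d,\ d\in D.\tag{9}$$

This is Definition 2 of AAN. Since choice probabilities sum to one, it says that each $x^d$ is a loading at the costs $t$.

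**A4′** Each cost function $\tau_{ij}:[0,\infty)\to\mathbb R$ is continuous and nondecreasing.

AAN introduce the cost functions as continuous in their Section 2.2. Their assumption A4 requires them also to be strictly increasing and to exceed a nonnegative free flow cost at positive flows. The next result therefore contains their main theorem, with the question of existence settled in Proposition 3.

**Proposition 2 (main theorem).** *Under A1–A3 and A4′, the problem*

$$\min_{x,n,f}\ \sum_{(i,j)\in A}\int_0^{f_{ij}}\tau_{ij}(\omega)\,d\omega-\sum_{d\in D}\sum_{(i,j)\in A_d}n_i^d\int_{1-x_{ij}^d/n_i^d}^1(F_{ij}^d)^{-1}(\omega)\,d\omega\tag{10}$$

$$\begin{aligned}\text{s.t.}\quad&\sum_{j\in N_d^+(i)}x_{ij}^d=n_i^d=h_i^d+\sum_{k\in N_d^-(i)}x_{ki}^d,&&\forall i\in N_d,\ d\in D,\\&f_{ij}=\sum_{d:(i,j)\in A_d}x_{ij}^d,&&\forall(i,j)\in A,\\&x\ge0\end{aligned}\tag{11}$$

*is convex and has at most one optimal solution. A flow $x$ is optimal if and only if it is an equilibrium. In that case every $x_{ij}^d$ is positive, and the equilibrium choice probabilities are $p_{ij}^d=x_{ij}^d/n_i^d$.*

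For existence, let $\bar t_{ij}=\lim_{f\to\infty}\tau_{ij}(f)$, which may be $+\infty$. Define $C_{\bar t}^d$ by (6), with $\infty\cdot0=0$.

**Proposition 3.** *Under A1–A3 and A4′, an equilibrium exists if and only if*

$$C_{\bar t}^d(z)>0\quad\text{for every }d\in D\text{ and every nonzero circulation }z\text{ in }G_d.\tag{12}$$

*In particular, one exists if every directed cycle of every $G_d$ contains a link with an unbounded cost function.*

The last case includes acyclic networks and strictly increasing Bureau of Public Roads cost functions.

### 4.1 Special Case: Multinomial Logit

Take $F_{ij}(\omega)=1-e^{-1-\omega}$ for $\omega\ge-1$. Then $U_{ij}(s)=-s\ln s$, and (5) is the logit recursion, as AAN observed. Two examples in this case show that neither condition (12) nor continuity can be dropped.

First, take nodes $1,2,3$ with all six links among them, a link from each to $d$, and unit demand at node $1$. Give every link the cost function $\tau(f)=(1+2f)/(4+4f)$, which increases strictly from $1/4$ towards $1/2$. All the assumptions of AAN hold. The circulation $z$ with one unit on each of the six inner links has $C_{\bar t}(z)=3-6\ln2<0$. Hence there is neither an equilibrium nor an optimal solution. This is the known divergence of logit loading on cycles (Akamatsu, 1996; AAN, Section 6.2.2), which bounded congestion costs need not prevent.

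Second, let $x$ be the equilibrium on a network of two disjoint routes with continuous, strictly increasing costs. On one link, add $1$ to $\tau_{ij}$ on $[f_{ij}(x),\infty)$. The objective is unchanged at $x$ and decreases nowhere, so $x$ remains optimal. The logit split at $x$ has changed, however, so $x$ is no longer an equilibrium.

## 5 Conclusion

At fixed link costs, the flow objective of the Markovian marginal distribution model is sublinear. Whenever an optimal flow exists, the least costs of unit flows solve the recursion, just as distances certify a linear minimum cost flow. Under A1–A3 and A4′, this gives the equivalence of equilibrium and optimality, together with positivity and uniqueness. An equilibrium exists exactly when every nonzero circulation has positive cost in the limit of heavy congestion.

## A Proofs

### A.1 Proof of Lemma 1

Omit the indices $i$ and $w$, and put $c_j=t_{ij}+w_j$. The function $R$ is continuous and strictly convex on the simplex, so it has a unique minimizer $p$. Suppose that $p_j=0$, and choose $k$ with $p_k>0$. As mass $s$ is moved from $k$ to $j$, the function $R$ changes at the rate $c_j-c_k-U_j'(s)+U_k'(p_k-s)$. This tends to $-\infty$ as $s\downarrow0$, contradicting minimality. Thus $p>0$.

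Take any $\theta\in\Theta$. Let $J$ be the chosen alternative and $q$ its distribution. Among events of a given probability, the upper tail maximizes the integral of $\tilde\epsilon_j$, so $E[\tilde\epsilon_j1_{\{J=j\}}]\le U_j(q_j)$. Explicitly, for $0<q_j<1$ and $a=F_j^{-1}(1-q_j)$, we have $E[(\tilde\epsilon_j-a)1_{\{J=j\}}]\le E(\tilde\epsilon_j-a)^+=U_j(q_j)-aq_j$. The cases $q_j\in\{0,1\}$ are immediate. Therefore

$$E_\theta\big[\min_j(c_j-\tilde\epsilon_j)\big]=E_\theta[c_J-\tilde\epsilon_J]\ge R(q)\ge R(p).\tag{13}$$

To attain this bound, split $[0,1)$ into intervals $I_j=[a_j,a_j+p_j)$ and let $V$ be uniform on $[0,1)$. Let $V_j$ be the fractional part of $V-a_j$, and set $\tilde\epsilon_j=F_j^{-1}(1-V_j)$. Each $V_j$ is uniform, so the marginals are correct, and

$$E\big[\min_j(c_j-\tilde\epsilon_j)\big]\le\sum_jE\big[(c_j-\tilde\epsilon_j)1_{\{V\in I_j\}}\big]=R(p).$$

Thus the minimum over $\Theta$ is $R(p)$. For any distribution attaining it, (13) forces $R(q)=R(p)$, and so $q=p$. □

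### A.2 Uniqueness of the Expected Costs

This maximum principle, also used in Appendix A.1 of AAN, serves only to justify the notation $p(t)$. If $(w,p)$ and $(w',p')$ solve (5), then

$$w_i-w_i'\le R_i^w(p_i')-R_i^{w'}(p_i')=\sum_jp_{ij}'(w_j-w_j').$$

Since $p'>0$, a maximum of $w-w'$ attained at $i$ is also attained at every successor of $i$, and hence at $d$. So $w\le w'$, and by symmetry $w=w'$. □

### A.3 Proof of Proposition 1

Write $C=C_t$. Both directions use the following observation.

> **(P)** If an $h$-flow $y$ is positive on all links leaving $i$ whenever $n_i(y)>0$, then it is positive on all of $A_d$.

This holds because $n_o(y)\ge h_o>0$ at each origin $o$, $n_j(y)\ge y_{ij}$ for $j\in N_d$, and every node can be reached from an origin.

*A loading is the unique minimizer.* Let $x$ be a loading, with $w$ and $p$ as in (5). For any $h$-flow $y$, every term on the right of (8) is nonnegative. By Lemma 1, all of them vanish exactly when

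$$y_{ij}=n_i(y)\,p_{ij},\qquad\forall(i,j)\in A_d.\tag{14}$$

Since $x$ satisfies (14), the minimizers of $C$ are precisely the nonnegative solutions of the linear equations (14) and (1) with $b=h$. By (P), every such solution is strictly positive. If there were two, the line through them would meet the boundary of the nonnegative orthant at a solution with a zero entry. Hence $x$ is the only minimizer, and it is positive.

*A minimizer is a loading.* Let $x$ minimize $C$ over the $h$-flows. Set $w_d=0$ and

$$w_i=\inf\{C(u):u\text{ is a unit flow from }i\},\qquad i\in N_d.$$

A path from $i$ to $d$ shows that $w_i<\infty$. In what follows, $u^i$ is an arbitrary unit flow from $i$, and $u^d=0$.

The sum $\sum_ih_iu^i$ is an $h$-flow, so (7) gives $C(x)\le\sum_ih_iC(u^i)$. Varying one $u^o$ at a time shows that $w_o>-\infty$ at every origin $o$. If $\pi$ carries one unit along a path from $o$ to $i$, then $\pi+u^i$ is a unit flow from $o$, so $w_o\le C(\pi)+C(u^i)$. Thus every $w_i$ is finite, and taking infima gives

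$$C(x)\le\sum_ih_iw_i.\tag{15}$$

Next, regard $q\in\Delta_i$ as a vector on $A_d$ supported on the links leaving $i$. Then $q+\sum_jq_ju^j$ is a unit flow from $i$. Applying (7) and taking infima gives

$$w_i\le C(q)+\sum_jq_jw_j=R_i^w(q),\qquad\forall q\in\Delta_i.\tag{16}$$

Now put $y=x$ in (8). The left side is at most zero by (15), and each term on the right is at least zero by (16). So every term vanishes. Together with (16), this gives

$$w_i=R_i^w\big(x_i/n_i(x)\big)=\min_{q\in\Delta_i}R_i^w(q)\qquad\text{whenever }n_i(x)>0.$$

At each such node, $x_i/n_i(x)$ is strictly positive by Lemma 1. By (P), every node of $N_d$ is such a node. Hence $w$ solves (5) with $p_i=x_i/n_i(x)$, and $x$ is a loading. □

### A.4 Proof of Proposition 2

The constraints (11) determine $n$ and $f$ linearly from $x$, and say that each $x^d$ is an $h^d$-flow. Write $\Phi(x)$ for the objective, and let $C_t(x)=\sum_dC_t^d(x^d)$. The function $\Phi$ is the sum of $C_0$ and the integrals of the nondecreasing functions $\tau_{ij}$, so it is continuous and convex.

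Fix a feasible $x$ and put $t_{ij}=\tau_{ij}(f_{ij}(x))$. For every feasible $y$,

$$\Phi(y)-\Phi(x)=C_t(y)-C_t(x)+\sum_{(i,j)\in A}\int_{f_{ij}(x)}^{f_{ij}(y)}\big(\tau_{ij}(\omega)-t_{ij}\big)\,d\omega.\tag{17}$$

The last sum is nonnegative by monotonicity, and it is $o(\|y-x\|)$ by continuity.

If $x$ is an equilibrium, Proposition 1 gives $C_t(y)>C_t(x)$ for every feasible $y\ne x$. By (17), $x$ is the unique optimal solution.

Conversely, let $x$ be optimal and $y$ feasible. Apply (17) at $x+s(y-x)$ and use the convexity of $C_t$ to obtain

$$0\le s\big(C_t(y)-C_t(x)\big)+o(s)\qquad\text{as }s\downarrow0.$$

So $x$ minimizes $C_t$, that is, each $x^d$ minimizes $C_t^d$. By Proposition 1, each $x^d$ is a positive loading at $t$. Thus $x$ is an equilibrium and $p_{ij}^d=x_{ij}^d/n_i^d$. By the preceding paragraph, there is no other optimal solution. □

### A.5 Proof of Proposition 3

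Let $x$ be an equilibrium with link costs $t$, and let $z$ be a nonzero circulation in $G_d$. Proposition 1 and (7) give

$$C_t^d(x^d)<C_t^d(x^d+z)\le C_t^d(x^d)+C_t^d(z).$$

Hence $0<C_t^d(z)\le C_{\bar t}^d(z)$, which is (12).

Conversely, assume (12). Routing the demands along paths gives a feasible $x$. The set $S$ of feasible $y$ with $\Phi(y)\le\Phi(x)$ is closed and convex. Suppose that it contains a sequence $y^k$ with $\|y^k\|\to\infty$, and let $z$ be a limit point of $(y^k-x)/\|y^k-x\|$. Then $z\ne0$ and $x+sz\in S$ for all $s\ge0$, so each $z^d$ is a circulation. As $s\to\infty$,

$$\frac{\Phi(x+sz)}s=\sum_{(i,j)\in A}\frac1s\int_0^{f_{ij}(x)+sf_{ij}(z)}\tau_{ij}(\omega)\,d\omega+C_0(x/s+z)\ \longrightarrow\ \sum_dC_{\bar t}^d(z^d)>0.$$

This contradicts $\Phi(x+sz)\le\Phi(x)$. So $S$ is compact, $\Phi$ attains its minimum, and the minimizer is an equilibrium by Proposition 2.

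Finally, the support of a nonzero circulation $z$ contains a directed cycle. If that cycle has a link with $\bar t_{ij}=+\infty$, then $C_{\bar t}^d(z)=+\infty$. □
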